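\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Time-optimal self-stabilizing uncoupled dynamics\\ with two periods of recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In uncoupled game dynamics, each player acts without knowing the others' payoffs. Such dynamics are self-stabilizing if they settle at a pure Nash equilibrium from every initial state. Earlier work asked how many periods the players must recall for this to be possible. We show that two periods already allow the optimal speed. Consider games with profile space $A$ in which the players have $k_1\le\dots\le k_n$ actions. For every size of game, we give deterministic 2-recall dynamics that stabilize in $O(|A|/\log k_2)$ steps whenever a pure equilibrium exists. No uncoupled dynamics are faster by more than an absolute constant factor, even with unlimited recall, shared randomness, and a controlled start. For games with unique best replies and any fixed number of players, the optimal time is $\Theta(|A|/k_n)$ for deterministic players and $\Theta\big(\frac{|A|}{k_n}\cdot\frac{\log(2k_n/k_1)}{\log k_n}\big)$ for stochastic players. Self-stabilizing 2-recall dynamics attain both of these bounds as well.
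\end{abstract}

\section{Introduction}

A distributed system is self-stabilizing if it recovers from any state in which a fault may leave it~\cite{Dol00}. Game dynamics are uncoupled if each player's rule of behavior depends on no payoffs but its own~\cite{HM03}. Jaggard, Lutz, Schapira, and Wright~\cite{JLSW14} studied the two requirements together. In their model the players move simultaneously, remember only the last $r$ action profiles, and have no clock. The dynamics \emph{succeed} if, in every game that has a pure Nash equilibrium (PNE), they converge to one from every initial state.

Building on work of Hart and Mas-Colell~\cite{HM06}, they found the least $r$ with which stochastic players can succeed, for each size of game. They did so both for all games and for \emph{generic} games, in which best replies are unique. Apart from a few families of sizes with two or three players, the answer is $r=2$. For deterministic players they showed that $r=3$ always suffices and that $r=2$ suffices when everyone has four or more actions. They conjectured that $r=2$ fails for some size.

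These protocols try one profile at a time. Players with long memories can do better, because they can use their actions as messages and rule out many profiles at once. With two periods of recall, the same two profiles would have to hold the messages, the position of the search, and the phase of the protocol, and all of these may be corrupted at the start. We therefore ask:
\begin{quotation}
\emph{For a given size of game, how quickly can uncoupled players reach a PNE, and how much recall do they need in order to self-stabilize at that speed?}
\end{quotation}

\paragraph{Our results.}
Let $A$ be the profile space, and let $k_1\le\dots\le k_n$ be the numbers of actions. We determine the optimal worst-case number of steps in each of the four settings of~\cite{JLSW14}.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|c|c}
 & deterministic & stochastic\\\hline
all games & $\Theta\Big(\dfrac{|A|}{\log k_2}\Big)$ & $\Theta\Big(\dfrac{|A|}{\log k_2}\Big)$\\
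generic games & $\Theta_n\Big(\dfrac{|A|}{k_n}\Big)$ & $\Theta_n\Big(\dfrac{|A|}{k_n}\cdot\dfrac{\log(2k_n/k_1)}{\log k_n}\Big)$
\end{tabular}
\end{center}
Every upper bound is attained by self-stabilizing stationary dynamics with 2-recall. Every lower bound holds for dynamics that have unlimited recall, choose their own start, and need only visit a PNE once. In the first row the constants are absolute (Theorems~\ref{thm:all} and~\ref{thm:all-lb}). In the second row the upper and lower bounds differ by a factor of $O(n^2)$ for deterministic players (Theorem~\ref{thm:gen}) and $O(n^2\log n)$ for stochastic players (Theorems~\ref{thm:rgen} and~\ref{thm:rgen-lb}).

Thus on the class of all games, neither randomness nor a longer memory gains more than a constant factor over deterministic 2-recall. In particular, the conjecture of~\cite{JLSW14} is false. On generic games randomness does help: with $n$ fixed and $k$ actions each, it lowers the time from order $k^{n-1}$ to order $k^{n-1}/\log k$. The deterministic protocols of~\cite{JLSW14} take order $k^n$ steps on these games in the worst case.

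\paragraph{Related work.}
The closest work is~\cite{JLSW14}. From it we take the model, the organization of a search into query and move-on states, and the idea of signaling the phase through the difference between consecutive actions. Testing a profile by repeating it goes back to~\cite{HM06}. Babichenko~\cite{Bab10} measured memory by the number of states of an automaton. Later work treats asynchronous bounded-recall dynamics~\cite{JLSW17} and historyless dynamics on typical generic games~\cite{JSST26}.

Conitzer and Sandholm~\cite{CS04} and Hart and Mansour~\cite{HMan10} introduced communication complexity as a way to bound convergence time from below. They proved lower bounds for PNE that are, respectively, quadratic in the number of actions and exponential in the number of players. The method has since been extended to approximate equilibria~\cite{BR16} and potential games~\cite{BDN18}. Our lower bounds follow this method, and Theorem~\ref{thm:all-lb} is an adaptation of the arguments of~\cite{CS04,HMan10} to arbitrary sizes. Our main contribution is that such bounds can be met under the restrictions of~\cite{JLSW14}.

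Our stochastic protocol applies longer and longer hashes to the candidates that survive shorter ones. This idea comes from protocols for amortized equality and sparse set disjointness~\cite{FKNN95,HW07,ST13}. We add a schedule that keeps the communication channel busy while using very little memory.

\section{Preliminaries}

We use the model of~\cite{JLSW14} and add a measure of time. Logarithms are to base 2. Implied constants are absolute, except that those in $\Theta_n$ may depend on $n$.

\paragraph{Games.}
Let $n\ge2$ and $2\le k_1\le\dots\le k_n$. Player $i$ has the action set $A_i=\{0,\dots,k_i-1\}$, with arithmetic modulo $k_i$, and $A=A_1\times\dots\times A_n$ is the \emph{profile space}. A \emph{game} is a tuple $U=(u_1,\dots,u_n)$ of real functions on $A$. An \emph{$i$-line} is a set of $k_i$ profiles that differ only in coordinate $i$. Player $i$ is \emph{best-replying} at $a$ if $a$ maximizes $u_i$ on its $i$-line, and $E_i$ is the set of such profiles. The \emph{PNE} are the elements of $\bigcap_iE_i$. The game is \emph{generic} if each $E_i$ meets each $i$-line exactly once. We write $\U(A)$ for the class of all games and $\G(A)$ for the generic ones. Any set that meets every $i$-line can serve as $E_i$, by taking $u_i$ to be its indicator function. Throughout,
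\[Y=A_1\times\dots\times A_{n-1}\qquad\text{and}\qquad M=|Y|=|A|/k_n.\]
In a generic game, $\beta(y)$ denotes player $n$'s best reply to $y\in Y$.

\paragraph{Dynamics.}
An \emph{uncoupled $r$-recall stationary strategy mapping}, or \emph{$r$-recall mapping} for short, assigns to each player $i$ a function from $A^r$ to distributions on $A_i$. This function depends on the game only through $u_i$. The \emph{state} is the list of the last $r$ profiles, oldest first. In each step, the players independently draw actions from the distributions prescribed for the state. The mapping is \emph{deterministic} if all these distributions are point masses.

All of our 2-recall mappings treat a state $(p,p)$ in the same way: player $i$ plays $p_i$ if it is best-replying at $p$, and $p_i+1$ otherwise. We call this state the \emph{query} of $p$. It is absorbing if $p$ is a PNE, and otherwise it is followed by a state that is not a query.

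In \emph{unrestricted} uncoupled dynamics, play begins at time 1. The action of player $i$ at time $t$ is any function of $u_i$, the entire history, and a random source that is shared by all players and independent of the game. Deterministic dynamics do not use the source.

\paragraph{Convergence.}
The \emph{stabilization time} of a 2-recall mapping on a class $\C$ is the supremum, over games in $\C$ that have a PNE and over initial states, of the expected number of steps needed to reach an absorbing state $(p,p)$ with $p$ a PNE. If it is finite, then the mapping succeeds on $\C$. The \emph{hitting time} of unrestricted dynamics on $\C$ is the supremum, over the same games, of the expected first time $t\ge1$ at which a PNE is played. Running a mapping with stabilization time $T$ from a fixed state gives unrestricted dynamics with hitting time at most $T+1$.

\paragraph{Communication.}
We use two standard facts about protocols between two parties, Alice and Bob.
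\begin{itemize}
\item[(C1)] A public-coin protocol that decides whether two subsets of an $N$-element set are disjoint, with error probability at most $1/3$, uses $\Omega(N)$ bits~\cite{KS92,Raz92}.
\item[(C2)] A deterministic protocol for a Boolean function whose matrix has real rank $N$ uses $\Omega(\log N)$ bits (see~\cite{KN97}).
\end{itemize}
They apply to dynamics through the simulation of~\cite{CS04,HMan10}.

\begin{lem}\label{lem:sim}
Suppose that some unrestricted dynamics have hitting time $T$ on $\C$. Let the players in a set $V$ be divided between Alice and Bob, each of whom knows the utilities of their own players. Let the remaining utilities be known to both, and let the game be in $\C$. Then a public-coin protocol with $O(T\sum_{i\in V}\log k_i)$ bits finds a PNE with probability at least $9/10$ if one exists, and never reports a false one. If the dynamics are deterministic, then the protocol is deterministic and never errs.
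\end{lem}
\begin{proof}
Simulate $\lceil10T\rceil$ steps. After each step, each party announces the actions of its players and then says whether all of them are best-replying. Both parties can simulate and check the players outside $V$. The claim follows from Markov's inequality.
\end{proof}

\section{Deterministic uncoupled dynamics}

In this section we construct deterministic 2-recall mappings for every profile space. For comparison, we first state the earlier result.

\begin{thm}[Jaggard, Lutz, Schapira, and Wright~\cite{JLSW14}]\label{thm:known}
For every $A$, some deterministic 3-recall mapping succeeds on $\U(A)$, and no deterministic 1-recall mapping does. If $k_1\ge4$, then some deterministic 2-recall mapping succeeds on $\U(A)$.
\end{thm}

\subsection{Deterministic dynamics for $\U(A)$}

\begin{thm}\label{thm:all}
For every profile space $A$, there is a deterministic 2-recall mapping with stabilization time $O(|A|/\log k_2)$ on $\U(A)$.
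\end{thm}

The recall is optimal by Theorem~\ref{thm:known}, and the time is optimal by Theorem~\ref{thm:all-lb} below. We use three lemmas, which are proved in the appendix. The first two give time $O(|A|)$, which is enough when $k_2$ is bounded. When action sets are small, almost any state could be the result of a failed query, and this leaves no states for running a search. We make room by having one or two leaders approve a profile before it is queried. The leaders then stay put during the query, so their moves can serve as signals.

\begin{lem}\label{lem:three}
If $k_n\ge3$, then some deterministic 2-recall mapping has stabilization time at most $4|A|$ on $\U(A)$.
\end{lem}

\begin{lem}\label{lem:two}
If $k_n=2$, then some deterministic 2-recall mapping has stabilization time at most $6|A|$ on $\U(A)$.
\end{lem}

The third lemma says that if one player has many actions, then 2-recall players can behave as though they had a shared pointer, a small shared memory, and a separate channel for messages.

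\begin{defn}
Fix an integer $R\ge2$, a player $c$ called the \emph{carrier}, and a division of the players into \emph{early} and \emph{late}. An \emph{$R$-scanner} has configurations $(p,\rho)\in A\times\Gamma$, where $|\Gamma|\le R$. We call $p$ the \emph{pointer} and $\rho$ the \emph{register}. A \emph{round} has three parts.
\begin{enumerate}
\item Each early player $i$ announces a message $m_i\in A_i$ that depends on $u_i$ and $(p,\rho)$.
\item Each late player $i$ announces $m_i\in A_i$, depending on $u_i$, $(p,\rho)$, and the early messages.
\item A fixed function of $(p,\rho,m)$, independent of the game, either gives a new configuration $(p',\rho')$ or \emph{halts} at a profile $p'$.
\end{enumerate}
Messages may use fresh private randomness. We require that $m_c<R$ and $(p'_c-p_c)\bmod k_c<R$. The scanner \emph{solves $\C$ in $T$ rounds} if, for every game in $\C$ with a PNE and every initial configuration, it halts at a PNE after an expected number of rounds that is at most $T$.
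\end{defn}

\begin{lem}\label{lem:scan}
If an $R$-scanner solves $\C$ in $T$ rounds and $k_c\ge256R^7$, then some 2-recall mapping has stabilization time at most $3T+6$ on $\C$. The mapping is deterministic if the scanner is.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
If $k_2<2^{15}$, use Lemma~\ref{lem:three} or~\ref{lem:two}. Otherwise let $L=\lfloor(\log k_2-8)/7\rfloor\ge1$ and $R=2^L$, so that $L=\Theta(\log k_2)$ and $k_n\ge256R^7$. Let $\sigma$ be the cyclic lexicographic successor map on $A$, which always adds 1 to coordinate $n$.

We define an $R$-scanner with carrier $n$ in which only player 1 is late. The register is either \emph{wide} or \emph{narrow}. In every round, each player $i\ge2$ announces $L$ bits that say which of the profiles
\[p,\ \sigma(p),\ \dots,\ \sigma^{L-1}(p)\]
lie in $E_i$. This is possible because $2^L\le k_2\le k_i$. Player 1 now knows which of these profiles are PNE, and it answers with one bit.
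\begin{itemize}
\item \emph{wide}: The bit says whether any of them is a PNE. If so, the next configuration is $(p,\text{narrow})$. If not, it is $(\sigma^L(p),\text{wide})$.
\item \emph{narrow}: The bit says whether $p$ is a PNE. If so, the scanner halts at $p$. If not, the next configuration is $(\sigma(p),\text{wide})$.
\end{itemize}
The carrier's coordinate advances by at most $L<R$, as required.

The pointer never passes a PNE. After at most $1+|A|/L$ rounds, the register is wide and a PNE is fewer than $L$ positions ahead, unless the scanner has already halted. From then on, every two rounds either halt or reduce this distance by one. So the scanner solves $\U(A)$ in $1+|A|/L+2L$ rounds. This is $O(|A|/L)$ because $L^2\le k_2\le|A|$, and Lemma~\ref{lem:scan} completes the proof.
\end{proof}

\subsection{Deterministic dynamics for $\G(A)$}

In a generic game, player $n$ alone can narrow the search to $M$ candidates. For fixed $n$, deterministic players can gain only a constant factor beyond that.

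\begin{thm}\label{thm:gen}
For every profile space $A$, there is a deterministic 2-recall mapping with stabilization time at most $4M$ on $\G(A)$. All deterministic unrestricted dynamics have hitting time $\Omega(M/n^2)$ on $\G(A)$.
\end{thm}

The lower bound uses two lemmas, also proved in the appendix. The first covers small action sets. It also shows that $4M$ is optimal up to a factor independent of $n$ when $k_2$ is bounded.

\begin{lem}\label{lem:latin}
If $n\ge3$, then all unrestricted dynamics have hitting time $\Omega(M/\log k_2)$ on $\G(A)$.
\end{lem}

The second realizes the intersection of two sparse sets as the set of equilibria of a generic game. Let $A'=\{a\in A:a_1\ge1,\ a_n\ge2\}$, and let
\begin{align*}
D_1&=\{a\in A:(a_1=1\text{ and }a_n=0)\text{ or }(a_1=0\text{ and }a_n\ne0)\},\\
D_n&=\{a\in A:(a_n=0\text{ and }a_1=0)\text{ or }(a_n=1\text{ and }a_1\ne0)\}.
\end{align*}
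These are default replies in the pattern of matching pennies. The sets $A'$, $D_1$, and $D_n$ are pairwise disjoint, and $D_i$ meets each $i$-line exactly once for $i\in\{1,n\}$. Also, $|A'|\ge|A|/6$ if $k_n\ge3$, and $|A'|\ge|A|/4$ if $k_n\ge4$.

\begin{lem}\label{lem:embed}
Let $S,S'\subseteq A'$. Suppose that $S$ meets each $i$-line at most once for every $i\ge2$, and that $S'$ meets each $1$-line at most once. Then there is a generic game whose set of PNE is $S\cap S'$, in which $u_2,\dots,u_n$ depend only on $S$ and $u_1$ depends only on $S'$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\sigma$ be a cyclic permutation of $Y$. Write a state that is not a query as $((y,x),(y',x'))$, with $y,y'\in Y$. There are two types.
\begin{itemize}
\item \emph{offer}: If $x\ne x'$, play $(y',\beta(y'))$.
\item \emph{move-on}: If $x=x'$, play $(\sigma(y),x+1)$.
\end{itemize}
An offer whose latest profile lies in $\{y\}\times A_n$ leads within two steps to the query of $(y,\beta(y))$. Player $n$ does not move at this query. So if the query fails, it is followed by a move-on state and then by an offer whose latest profile lies in $\{\sigma(y)\}\times A_n$. Every non-absorbing state leads to an offer within two steps. The total time is therefore at most $2+4(M-1)+2=4M$.

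We turn to the lower bound. It is trivial if $M<8n$, since hitting times are at least 1. If $M\ge8n$ and $k_n\le3$, then $n\ge3$ and Lemma~\ref{lem:latin} applies. So assume that $M\ge8n$ and $k_n\ge4$.

Let $\mathcal S$ be the family of subsets of $A'$ that meet every line at most once. It is closed under taking subsets. For $S,S'\in\mathcal S$,
\[\mathbf 1[S\cap S'=\emptyset]=\sum_{W\in\mathcal S}\mathbf 1[W\subseteq S]\,(-1)^{|W|}\,\mathbf 1[W\subseteq S'].\]
When $\mathcal S$ is ordered by size, the inclusion matrix is triangular with unit diagonal. So the disjointness matrix of $\mathcal S$ is a product of three invertible matrices, and it has rank $|\mathcal S|$.

Let $m=\lfloor|A'|/(2nk_n)\rfloor$, which is at least $M/(16n)$. Build an $m$-element member of $\mathcal S$ one profile at a time. Each choice excludes at most $nk_n$ profiles, so at least $|A'|/2$ choices always remain. Hence
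\[|\mathcal S|\ge\frac{(|A'|/2)^m}{m!}\ge\Big(\frac{|A'|}{2m}\Big)^m\ge k_n^m.\]
By Lemmas~\ref{lem:sim} and~\ref{lem:embed}, deterministic dynamics with hitting time $T$ decide disjointness on $\mathcal S$ with $O(Tn\log k_n)$ bits. By (C2), $T=\Omega(m/n)=\Omega(M/n^2)$.
\end{proof}

\section{Stochastic uncoupled dynamics}

We now allow randomness. It makes no asymptotic difference on $\U(A)$, but on $\G(A)$ it saves up to a logarithmic factor.

\subsection{Stochastic dynamics for $\U(A)$}

The bottleneck is the pair of players with the fewest actions. They may hold all of the relevant information, and the others cannot speak for them.

\begin{thm}\label{thm:all-lb}
For every profile space $A$, all unrestricted dynamics have hitting time $\Omega(|A|/\log k_2)$ on $\U(A)$.
\end{thm}
\begin{proof}
The claim is trivial for 2-by-2 games. For every other size we choose $X\subseteq A$ with $|X|\ge|A|/6$. Given $S,S'\subseteq X$, we then define a game whose set of PNE is $S\cap S'$.

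If $n=2$, let $X=A'$, $E_1=D_1\cup S'$, and $E_2=D_2\cup S$. If $n\ge3$, let $X$ consist of the profiles whose coordinates have an even sum as integers. Every line meets both $X$ and its complement, so we may take
\[E_1=(A\setminus X)\cup S',\qquad E_2=(A\setminus X)\cup S,\qquad E_i=X\quad(i\ge3).\]
In both cases only $u_1$ and $u_2$ vary. By Lemma~\ref{lem:sim} with $V=\{1,2\}$, hitting time $T$ yields a protocol for disjointness on $X$ with $O(T\log k_2)$ bits. Now apply (C1).
\end{proof}

\subsection{Stochastic dynamics for $\G(A)$}

\begin{thm}\label{thm:rgen}
For every profile space $A$, there is a 2-recall mapping whose stabilization time on $\G(A)$ is
\[O\Big(M\cdot\frac{\log(nk_n/k_1)}{\log k_n}\Big).\]
\end{thm}

Informally, player $n$ announces short hashes of $\beta(y)$ for many $y$ at once. Another player rejects $y$ if no action with that hash would leave it best-replying. Survivors wait in a queue for a hash twice as long. Usually a queue is served only when it has enough entries to fill a message. Each queue is also emptied at regular intervals, so that its entries stay close together and can be stored in few bits.

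\begin{proof}
If $k_1<\sqrt{k_n}$ or $k_1<2^{127}$, then $\log(nk_n/k_1)/\log k_n$ is bounded below by an absolute constant, and Theorem~\ref{thm:gen} suffices. Otherwise let $B=2^J$ be the largest power of two with $127B\le\log k_1$. Then $\log k_n<508B$. Let $R=2^{17B}$, so that $256R^7\le k_1$. By Lemma~\ref{lem:scan}, it suffices to give an $R$-scanner with carrier 1 that solves $\G(A)$ in $O((M/B)\log(nk_n/k_1))$ rounds. Only player $n$ will be early.

For $y\in Y$ and $i<n$, let $Z_i(y)=\{z\in A_n:(y,z)\in E_i\}$, and let $s(y)=\sum_{i<n}|Z_i(y)|$. Call $y$ \emph{good} if $(y,\beta(y))$ is a PNE, that is, if $\beta(y)\in Z_i(y)$ for all $i<n$. Genericity gives $|E_i|=|A|/k_i$, so
\begin{equation}\label{eq:avg}
\frac1M\sum_{y\in Y}s(y)=\sum_{i<n}\frac{k_n}{k_i}\le\frac{nk_n}{k_1}.
\end{equation}

\emph{Hashing.} Let $\mathbb F$ be the field of order $2^B$, identified additively with $\{0,1\}^B$. Assign to the actions $z\in A_n$ distinct polynomials $\varphi_z$ over $\mathbb F$ of degree less than 508. For $j<J$ and a \emph{seed} $(\alpha,\gamma)\in\mathbb F^2$, the \emph{level-$j$ hash} of $z$ consists of the first $2^j$ bits of $\gamma\varphi_z(\alpha)$. Under a uniform seed, two distinct actions have the same hash with probability at most
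\begin{equation}\label{eq:hash}
507\cdot2^{-B}+2^{-2^j}\le508\cdot2^{-2^j}.
\end{equation}

\emph{Configurations.} Let $\sigma$ be a cyclic permutation of $Y$ that always adds 1 to coordinate 1, such as a lexicographic successor map. We ignore the last coordinate of the pointer and regard the pointer as an element $y\in Y$. Its \emph{window} is the list $y,\sigma(y),\dots,\sigma^{B^2-1}(y)$. We divide the window into consecutive \emph{batches} of size $B$, numbered $1,\dots,B$. For $0\le j\le J$ and $0\le g\le B$, let $\kappa_j=B/2^j$, and let $I_j(g)$ be the union of the batches $h$ with $1\le h\le g$ and $\lceil h/2^j\rceil=\lceil g/2^j\rceil$. The register holds a counter $g$ and pairwise disjoint \emph{queues} $Q_0,\dots,Q_J$ such that
\begin{equation}\label{eq:legal}
Q_j\subseteq I_j(g)\qquad\text{and}\qquad|Q_j|\le3\kappa_j.
\end{equation}
Entries are stored by their positions in the window.

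For $0<\theta\le1$, a set of size $N$ has at most $\theta^{-d}(1+\theta)^N$ subsets of size at most $d$. Since $|I_j(g)|\le2^jB=4^j\kappa_j$, taking $\theta=4^{-j}$ shows that for each $g$ there are at most $2^{(6j+2)\kappa_j}$ choices for $Q_j$. As $\sum_j(6j+2)\kappa_j\le16B$, the register has at most $(B+1)2^{16B}\le R$ values.

\emph{Rounds.} To \emph{serve} a level $j<J$, remove the first $\min\{\kappa_j,|Q_j|\}$ entries of $Q_j$. Player $n$ announces a fresh uniform seed and the level-$j$ hash of $\beta(y')$ for each removed entry $y'$. This takes at most $3B$ bits. Each player $i<n$ then says, for each such $y'$, whether some element of $Z_i(y')$ has that hash. This takes at most $B$ bits. The entries approved by all of these players enter $Q_{j+1}$, and the rest are discarded.

To serve level $J$, remove the first entry $y'$ of $Q_J$. Player $n$ announces $\beta(y')$, and each player $i<n$ says whether $\beta(y')\in Z_i(y')$. If all say yes, the scanner halts at $(y',\beta(y'))$. Otherwise $y'$ is discarded.

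Each round follows the first applicable rule below.
\begin{enumerate}
\item \emph{full service}: If $|Q_j|\ge\kappa_j$ for some $j$, serve the highest such level.
\item \emph{partial service}: If $Q_j\ne\emptyset$ and $2^j$ divides $g$ for some $j$, serve the lowest such level.
\item \emph{admit}: If $g<B$, increase $g$ by one and put batch $g$ into $Q_0$.
\item \emph{move on}: Replace the pointer $y$ by $\sigma^{B^2}(y)$ and set $g=0$.
\end{enumerate}
Unused bits of messages are ignored, so the update is defined for all messages. The carrier's messages and pointer shifts are less than $R$.

These rules preserve disjointness and~\eqref{eq:legal}. When level $j<J$ is served, $Q_{j+1}$ has fewer than $\kappa_{j+1}$ entries, and it receives at most $\kappa_j=2\kappa_{j+1}$ more, all from $I_j(g)\subseteq I_{j+1}(g)$. Under rule 3, a queue $Q_j$ can be nonempty only if $2^j$ does not divide $g$, and then $I_j(g)\subseteq I_j(g+1)$. In particular $Q_0$ is empty. Under rule 4 we have $g=B$, so all queues are empty.

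\emph{Time.} Fix a game with a PNE and any initial configuration. The scanner can halt only at a PNE. Each entry is served at most once per level, so any window takes at most $B+1+(J+1)B^2=O(B^3)$ rounds. This is $O(M/B)$ because $B^4\le k_1\le M$. Every window after the first begins with $g=0$, and a good entry is never discarded. Hence the scanner halts no later than in the first of these later windows that contains a good entry. We apply the bound $O(M/B)$ to that window and to the initial one.

The windows in between are determined by the game and the initial pointer. Together they consist of distinct elements of $Y$, none of them good, so there are at most $M/B^2$ of them. In each, rules 3 and 4 take $B+1$ rounds. A partial service at level $j$ leaves $Q_0,\dots,Q_j$ empty, and they stay empty until $g$ changes. So each window has at most $\sum_jB/2^j<2B$ partial services. Rules 2--4 thus contribute $O(M/B)$ rounds in total.

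It remains to count the full services in these windows. Each one at level $j$ removes $\kappa_j$ entries, so we may charge $2^j/B$ to every element that enters $Q_j$. Let $y$ be an element that is not good, and fix $i$ with $\beta(y)\notin Z_i(y)$. Since seeds are fresh,~\eqref{eq:hash} shows that $y$ enters $Q_j$, for $j\ge1$, with probability at most $508\,s(y)\,2^{-2^{j-1}}$. Put $\ell(y)=\log(2+508\,s(y))\ge1$. If $2^j>4\ell(y)$, then this probability is at most $2^{-2^{j-2}}$. The expected charge to $y$ is therefore at most
\[\frac1B\Big(8\ell(y)+\sum_{j\ge0}2^j\,2^{-2^{j-2}}\Big)=O\Big(\frac{\ell(y)}B\Big).\]
By concavity of the logarithm and~\eqref{eq:avg}, $\sum_{y\in Y}\ell(y)=O(M\log(nk_n/k_1))$. This gives the required number of rounds.
\end{proof}

The saving shrinks as the action sets become unequal, and it disappears when $k_n\ge k_1^2$. This loss cannot be avoided.

\begin{thm}\label{thm:rgen-lb}
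For every profile space $A$, the hitting time on $\G(A)$ of any unrestricted dynamics is
\[\Omega\Big(\frac M{n^2}\cdot\frac{\log(2k_n/k_1)}{\log k_n}\Big).\]
\end{thm}
\begin{proof}
If $k_n\le3$, the claim is trivial for $n=2$ and follows from Lemma~\ref{lem:latin} for $n\ge3$. So let $k_n\ge4$ and $w=\max\{1,\lfloor\log(k_n/k_1)\rfloor\}$. Then
\[2^w\le k_n-2,\qquad2^wk_1\le2k_n,\qquad3w\ge\log(2k_n/k_1).\]
Let $q=20n$. Classify the $y\in Y$ with $y_1\ge1$ by their coordinate sum modulo $q$, and let $Y'$ be a largest class. Then $|Y'|\ge M/(2q)$. For $y\in Y'$ and $i<n$, at most $k_i/q$ other elements of $Y'$ differ from $y$ only in coordinate $i$.

We reduce from disjointness on $Y'\times\{1,\dots,w\}$. Write Alice's input as $(x^y)_{y\in Y'}$ and Bob's as $(v^y)_{y\in Y'}$, where $x^y,v^y\subseteq\{1,\dots,w\}$. Identify such subsets with the integers $0,\dots,2^w-1$. Using public coins, draw independent uniform shifts $r_y\in\{0,\dots,k_n-3\}$, and let
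\[\psi(y,x)=\big(y,\ 2+((r_y+x)\bmod(k_n-2))\big)\in A'.\]
The map $\psi$ is injective. For $y\ne y'$, the last coordinates of $\psi(y,x)$ and $\psi(y',x')$ agree with probability $1/(k_n-2)$. Alice and Bob form, respectively,
\[S_0=\{\psi(y,x^y):y\in Y'\}\qquad\text{and}\qquad S'_0=\{\psi(y,x):y\in Y',\ x\cap v^y\ne\emptyset\}.\]
Alice obtains $S$ by deleting each profile of $S_0$ that shares an $i$-line with another, for some $i\ge2$. Bob obtains $S'$ by deleting each profile of $S'_0$ that shares a $1$-line with another.

If the inputs are disjoint, then so are $S$ and $S'$. Otherwise fix $y$ with $x^y\cap v^y\ne\emptyset$. Then $\psi(y,x^y)\in S_0\cap S'_0$. No two profiles of $S_0$ share an $n$-line, so the probability that either party deletes this profile is at most
\[\frac{(n-2)k_n+2^wk_1}{q(k_n-2)}\le\frac{nk_n}{q(k_n-2)}\le\frac1{10}.\]
By Lemmas~\ref{lem:sim} and~\ref{lem:embed}, hitting time $T$ gives a disjointness protocol with error at most $1/5$ and $O(Tn\log k_n)$ bits. By (C1), $Tn\log k_n=\Omega(w|Y'|)=\Omega(wM/n)$.
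\end{proof}

\section{Future Directions}

For generic games in which the numbers of players and actions both grow, our bounds leave a gap that is polynomial in $n$. We do not know whether 2-recall is optimal up to an absolute constant there. We have also made no attempt to optimize constants, and our scanners need very large action sets before they save any time. It would be interesting to know whether a third period of recall improves the leading constant, and whether short recall allows optimal speed on other classes, such as potential games.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Let $K=k_n$, and let $\sigma$ be a cyclic permutation of $Y$. Define $\nu(x)=x+1$ for $x<K-1$, and $\nu(K-1)=1$. Since $K\ge3$, we have $\nu(x)\ne x$ for every $x$, and the pair $(K-1,1)$ differs from $(1,0)$ and from every pair $(x,x+1)$. A state $((y,x),(y',x'))$ that is not a query has one of three types.
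\begin{itemize}
\item \emph{move-on}: If $x=x'$, play $(y,\nu(x))$.
\item \emph{carry}: If $(x,x')=(K-1,1)$, play $(\sigma(y'),0)$.
\item \emph{offer} of $(y',x')$: Otherwise, play $(y',x')$ if player $n$ is best-replying there, and $(y',\nu(x'))$ if not.
\end{itemize}
The two outcomes of an offer differ only in player $n$'s action, so the mapping is uncoupled.

Consider an offer of $p=(y,x)$. If $p$ is a PNE, the next state is absorbing. If player $n$ is not best-replying at $p$, the next profile is $(y,\nu(x))$. In the remaining case $p$ is queried, some player other than $n$ moves while player $n$ does not, and the resulting move-on state again produces $(y,\nu(x))$. So if $p$ is not a PNE, then within three steps the latest profile is $(y,\nu(x))$ and player $n$'s previous action is $x$. For $x<K-1$ this state is an offer of $(y,x+1)$. For $x=K-1$ it is a carry state, and an offer of $(\sigma(y),0)$ follows.

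The profiles are thus offered in a cyclic order, at most four steps apart, until a PNE is offered. Every non-absorbing state leads to an offer within three steps, the longest route being query, move-on, carry, offer. The total is at most $3+4(|A|-1)+1=4|A|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Identify the joint actions $00,10,11,01$ of players 1 and 2 with $0,1,2,3\in\Z_4$. Then $x$ and $x+1$ differ in the action of one player, $\pi^+(x)$, while $x$ and $x-1$ differ in the action of the other, $\pi^-(x)$. Note that $\pi^-(x+1)=\pi^+(x)$.

First let $n=2$. At a state $(a,b)$ with $a\ne b$, play $b$ if $\pi^+(b)$ is best-replying at $b$, and $b+1$ otherwise. If $\pi^+(b)$ is not best-replying at $b$, then this player is best-replying at $b+1$. So either $b+1$ is a PNE or the same case recurs there. If $\pi^+(b)$ is best-replying at $b$, then $b$ is queried. Unless $b$ is a PNE, play moves to $b-1$, where $\pi^+(b-1)=\pi^-(b)$ is best-replying, so again the same case recurs. Either way, play travels around $\Z_4$ in one direction and stops at the first PNE. This takes at most 8 steps, including a possible initial query.

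Now let $n\ge3$, and write $A=\Z_4\times W$ with $W=\{0,1\}^{n-2}$. Fix a cyclic permutation $\sigma$ of $W$ and an element $w^*\in W$. The \emph{class} of a state $((x,w),(x',w'))$ consists of $x'-x\in\Z_4$ and a symbol $=$ or $\ne$ that compares $w$ with $w'$. Class $(0,{=})$ consists of the queries. We call a state \emph{finished} if its class is $(1,{\ne})$, $(2,{=})$, or $(3,{\ne})$. The states that are not queries are handled as follows.
\begin{itemize}
\item \emph{first check} of $(x'+2,\sigma(w'))$: The state has class $(3,{=})$, or it is finished and $w'\ne w^*$. Play $(x'+2,\sigma(w'))$ if $\pi^-(x'+2)$ is best-replying there, and $(x'+1,\sigma(w'))$ otherwise.
\item \emph{second check} of $(x',w')$: The class is $(2,{\ne})$. Play $(x',w')$ if $\pi^+(x')$ is best-replying there, and $(x'+1,w')$ otherwise.
\item \emph{turn}: The class is $(1,{=})$. Play $(x'+2,w')$.
\item \emph{restore}: The class is $(0,{\ne})$. Play $(x-1,w)$.
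\item \emph{shift}: The state is finished and $w'=w^*$. Play $(x'-1,w')$.
\end{itemize}
The two outcomes of each check differ only in the action of the player who is consulted, so the mapping is uncoupled.

Consider a first check of $p=(\xi,\eta)$. Since $\sigma$ has no fixed point, passing it gives a state of class $(2,{\ne})$, which is a second check of $p$. Passing that gives the query of $p$, which is absorbing if $p$ is a PNE. Otherwise there are three cases.
\begin{enumerate}
\item The first check fails. The next state has class $(1,{\ne})$ and latest profile $(\xi-1,\eta)$.
\item The second check fails. Play moves to $(\xi+1,\eta)$, and a turn gives a state with class $(2,{=})$ and latest profile $(\xi-1,\eta)$.
\item The query fails. Players 1 and 2 are best-replying, so only other players move. A restore then gives a state with class $(3,{\ne})$ and latest profile $(\xi-1,\eta)$.
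\end{enumerate}
Each case ends in a finished state with latest profile $(\xi-1,\eta)$. If $\eta\ne w^*$, this is a first check of $(\xi+1,\sigma(\eta))$. If $\eta=w^*$, a shift leads to a first check of $(\xi,\sigma(\eta))$. So the next candidate is reached within five steps. Over $|W|$ successive candidates, $\eta$ runs once through $W$ and $\xi$ increases by the odd number $|W|-1$. Hence the candidates run through all of $A$ cyclically.

It remains to consider arbitrary initial states. A finished state is at most one step from a first check, and turns and restores lead to finished states. A second check leads either to a turn or to a query at which $\pi^+(x')$ does not move. Such a query is absorbing or is followed by a state of class $(0,{\ne})$, $(3,{=})$, or $(3,{\ne})$. So every state that is not a query reaches a first check or an absorbing PNE within four steps, and every query does so within five. The total is at most $5+5(|A|-1)+2\le6|A|$.
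\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
The carrier will attach a tag to each of its actions by adding an offset. The offsets have distinct differences, by a quadratic construction in the style of Erd\H{o}s and Tur\'an~\cite{ET41}.

The \emph{tags} are the symbol $\mathsf{stop}$ and the triples in $\{0,1,2\}\times\Gamma\times\{0,\dots,R-1\}$. Let $G=4R^2$, and identify the tags with distinct integers in $\{0,\dots,G-1\}$, with $\mathsf{stop}=0$. Let $o(t)=R(t+2Gt^2)$. For tags $t\ne t'$ and $0\le e<R$, consider the integer
\[\Delta=o(t')-o(t)+e=R(t'-t)\big(1+2G(t+t')\big)+e.\]
It determines $(t,t',e)$. Indeed, $e$ is its residue modulo $R$, the residue of $(\Delta-e)/R$ modulo $2G$ determines $t'-t$, and division by $t'-t$ then gives $t+t'$. Moreover, $2\le|\Delta|<2RG^3$. Since $k_c\ge256R^7=4RG^3$, these integers are distinct from one another, and from 0 and 1, modulo $k_c$.

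Write $[q,t]$ for the profile obtained from $q$ by adding $o(t)$ to coordinate $c$. Call a state \emph{legible} if it has the form $([q,t],[q',t'])$ with $t\ne t'$ and $(q'_c-q_c)\bmod k_c<R$. By the previous paragraph this representation is unique, and no state $(a,b)$ with $b_c-a_c\in\{0,1\}$ is legible. In particular, queries and the states that directly follow them are illegible.

For a message vector $m$, let $m^E$ agree with $m$ at the early players other than $c$ and be zero elsewhere. Define $m^L$ likewise for the late players. A round from $(p,\rho)$ will be played as the three profiles
\begin{equation}\label{eq:round}
[p,(0,\rho,0)],\qquad[p+m^E,(1,\rho,\mu)],\qquad[p+m^L,(2,\rho,m_c)],
\end{equation}
where $\mu=m_c$ if $c$ is early and $\mu=0$ otherwise. Formally, at a legible state $([q,t],[q',t'])$ the players set $p_c=q'_c$ and act according to $t'$.
\begin{itemize}
\item $t'=(0,\rho,\mu)$: They set $p=q'$. The early players choose their messages, and the second profile of~\eqref{eq:round} is played, with its tag computed as specified there.
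\item $t'=(1,\rho,\mu)$: They set $p_i=q_i$ for $i\ne c$. They read the early messages as $m_i=q'_i-q_i$ for $i\ne c$, and as $m_c=\mu$ if $c$ is early. The late players choose their messages, and the third profile of~\eqref{eq:round} is played.
\item $t'=(2,\rho,\mu)$: They read $m_c=\mu$. For early $i\ne c$ they read $(p_i,m_i)=(q'_i,q_i-q'_i)$, and for late $i\ne c$ they read $(p_i,m_i)=(q_i,q'_i-q_i)$. They apply the scanner's rule and play $[p',(0,\rho',0)]$, or $[p',\mathsf{stop}]=p'$ if the scanner halts.
\item $t'=\mathsf{stop}$: They repeat the latest profile.
\end{itemize}
At an illegible state $(a,b)$ with $a\ne b$, they play $[b,(0,\rho_0,0)]$ for a fixed $\rho_0\in\Gamma$. Outside queries, each action depends only on the state and on the player's own message, so the mapping is uncoupled.

Call a legible state \emph{fresh} if $t'$ has the form $(0,\rho,\mu)$. From a fresh state, consecutive tags differ and the carrier's untagged coordinate advances by less than $R$. So the states stay legible, and play follows the scanner from $(q',\rho)$ at three steps per round. When the scanner halts at a PNE, one more step reaches the absorbing query of that PNE.

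Any other legible state leads within three steps to a fresh state or a query. A query is an absorbing PNE or is followed by an illegible state $(a,b)$ with $a\ne b$. Such a state is followed by a fresh one, because $b=[b,\mathsf{stop}]$. So every initial state leads to a fresh state or an absorbing PNE within five steps, and the stabilization time is at most $3T+6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:latin}]
Let $X=\{a\in A:a_n\equiv a_1+\dots+a_{n-1}\pmod{k_n}\}$. Then $|X|=M$, and $X$ meets each $n$-line exactly once. Since $k_i\le k_n$, it meets every other line at most once. Let $E_n=X$. For $3\le i<n$, fix a set $E_i\supseteq X$ that meets each $i$-line exactly once.

Give Alice a set $S_1\subseteq X$ and Bob a set $S_2\subseteq X$. For $i\in\{1,2\}$, form $E_i$ by choosing one profile on each $i$-line: the element of $S_i$ if there is one, and otherwise a profile outside $X$. The game is generic, and its set of PNE is $S_1\cap S_2$. By Lemma~\ref{lem:sim} with $V=\{1,2\}$ and by (C1), the hitting time $T$ satisfies $T\log k_2=\Omega(M)$.
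\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Form $E_1$ from $S'$ by adding the element of $D_1$ on each $1$-line that $S'$ misses. Form $E_n$ from $S$ and $D_n$ in the same way. For $1<i<n$, form $E_i$ from $S$ by adding the profile with $a_i=0$ on each $i$-line that $S$ misses. The game is generic, and every element of $S\cap S'$ is a PNE. Conversely, every PNE lies in $(S'\cup D_1)\cap(S\cup D_n)$. This set equals $S\cap S'$, because $A'$, $D_1$, and $D_n$ are pairwise disjoint.
\end{proof}

\end{document}
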